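# Weighted Shuffling SARAH under a Fixed Order: Tight Complexity Bounds for Epoch-Independent Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen, Tran and Nguyen weight the recursive estimator of shuffling SARAH by position and obtain the complexity $O(n\kappa\log(1/\varepsilon))$ of gradient descent. We show that under the cyclic order, for $n\ge3$ and large $\kappa$, no epoch-independent weights and inner step sizes improve this bound by more than a constant. The hard instances are strongly convex quadratics in the plane. The lower bound extends to every deterministic method that linearly combines $O(n)$ component gradients per epoch, with fixed indices and coefficients, and keeps only its iterate between epochs. Non-commuting Hessians are essential: on convex quadratics with commuting Hessians, the best weights and step sizes have complexity $\Theta((\kappa+n\sqrt{\kappa/\log\kappa})\log(1/\varepsilon))$. Finally, we consider Shuffle-Once and methods of this kind that use one full gradient and one pass per epoch. On ill-conditioned convex quadratics in dimension $d\ge486$, their optimal complexity as $\varepsilon\to0$ is $\Theta(\kappa\min\{n,\log d\}\log(1/\varepsilon))$.

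## 1 Introduction

Consider the finite-sum problem
$$\min_{w\in\mathbb R^d}\Big\{P(w):=\frac1n\sum_{i=1}^nf_i(w)\Big\},\tag{1}$$
where each $f_i$ is convex and $L$-smooth and $P$ is $\mu$-strongly convex. We write $\kappa=L/\mu$, and denote the minimizer by $w_*$ and the minimum by $P_*$. The *total complexity* of a method is the number of component gradients it evaluates to reach $P(w)-P_*\le\varepsilon$. Gradient descent (GD) needs $O(n\kappa\log(1/\varepsilon))$ evaluations. With independently sampled indices, SVRG [1] and SARAH [2] need $O((n+\kappa)\log(1/\varepsilon))$.

**Variance Reduction with Shuffling.** Shuffling methods visit the components along a permutation. It may be given in advance (Cyclic), drawn once (Shuffle-Once), or redrawn in every epoch (Random Reshuffling). The guarantees for shuffling SVRG and SARAH in [3, 4, 5] that cover all three schemes are at best those of GD.

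**Dynamic Weighting.** Adjusted Shuffling SARAH [6] multiplies the $t$-th gradient difference of an epoch by $(n+1)/(n+1-t)$. Its Exact Mode has complexity $O(n\kappa\log(1/\varepsilon))$ for every order, and its authors ask whether the gap to independent sampling can be closed. Their weights are one point in a large design space, since every position could have its own weight and step size. We therefore ask:

*How much can the best position-dependent weights and step sizes gain when the order is fixed?*

**Our Contributions.** Throughout, coefficients are the same in every epoch and do not adapt to the observed gradients.

- **Cyclic order.** For $n\ge3$ and $\kappa>100$, every weighting has a two-dimensional quadratic instance on which its rate per epoch is no better than $1-100/\kappa$ (Theorem 3.4). The Exact Mode bounds of [6] are thus optimal over all weightings.
- **General restarted methods.** The bound $\Omega(n\kappa\log(1/\varepsilon))$ holds for large $\kappa$ for all deterministic restarted linear methods (Section 2) with $O(n)$ evaluations per epoch. With $p$ forward or backward passes and $\kappa>5000p^2$, the best rate on quadratics is $1-\Theta(p^2/\kappa)$ (Theorem 3.8).
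- **Commuting Hessians.** On convex quadratics with commuting Hessians, weights and step sizes can gain a factor of order $n$. We give an explicit schedule and prove it optimal up to a constant (Theorem 3.9).
- **Shuffle-Once.** For methods with one full gradient and one pass per epoch, we determine the optimal asymptotic complexity on ill-conditioned convex quadratics as a function of the dimension (Theorem 3.11).

**Table 1.** Total complexity on convex quadratic components, divided by $\log(1/\varepsilon)$. The theorems give the required lower limits on $n$, $\kappa$ and $d$.

| Methods | Setting | Complexity | Reference |
|---|---|---|---|
| SVRG, SARAH | independent sampling | $O(n+\kappa)$ | [1, 2] |
| Adjusted Shuffling SARAH | any order | $O(n\kappa)$ | [6] |
| All deterministic methods | high dimension | $\Omega(n\sqrt\kappa)$ | [7] |
| Best weights and steps | Cyclic, $d=2$ | $\Theta(n\kappa)$ | Theorem 3.4 |
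| Restarted linear, $O(n)$ evaluations | $d=2$ | $\Theta(n\kappa)$ | Theorem 3.8 |
| Restarted linear, $p$ full passes | Cyclic, $d=2$ | $\Theta(n\kappa/p)$ | Theorem 3.8 |
| Best weights and steps | Cyclic, commuting | $\Theta(\kappa+n\sqrt{\kappa/\log\kappa})$ | Theorem 3.9 |
| Anchored one-pass | Shuffle-Once, $\varepsilon\to0$ | $\Theta(\kappa\min\{n,\log d\})$ | Theorem 3.11 |

**Related Work.** To our knowledge, the best earlier lower bound covering all the methods studied here is the deterministic oracle bound $\Omega(n\sqrt\kappa\log(1/\varepsilon))$ of Woodworth and Srebro [7]. For restarted linear methods we raise it by a factor $\sqrt\kappa$, in dimension two. Medyakov et al. [5] prove a lower bound for shuffling on non-convex problems by a chain construction. The reshuffling lower bounds collected in the survey [8] concern specific algorithms.

Studying stationary linear methods through their iteration matrices is an idea of Arjevani, Shalev-Shwartz and Shamir [9]. Arjevani and Shamir [10] used polynomial approximation to bound finite-sum methods with data-independent coefficients. We add a family of three non-commuting Hessians and a topological argument on its parameters. Three are needed because of the Peaceman–Rachford method [11]. Ryu [12] found a related distinction between two and three operators for the convergence of resolvent splittings.

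For Shuffle-Once, Shamir [13] used matrix concentration to analyze SVRG without replacement on least squares. Our upper bound combines such concentration with recursive preconditioning in the style of Spielman and Teng [14].

## 2 Weighted Shuffling SARAH

Fix an order $\pi=(\pi^1,\dots,\pi^n)$ of $[n]=\{1,\dots,n\}$.

> **Algorithm 1: Weighted Shuffling SARAH**
>
> **Input:** $\tilde w_0$, real step sizes $\eta_0,\dots,\eta_n$, real weights $\alpha_1,\dots,\alpha_n$.
>
> For $s=1,2,\dots$:
> 1. Set $w_0=\tilde w_{s-1}$, $v_0=\nabla P(w_0)$ and $w_1=w_0-\eta_0v_0$.
> 2. For $t=1,\dots,n$, set $v_t=v_{t-1}+\alpha_t\big(\nabla f_{\pi^t}(w_t)-\nabla f_{\pi^t}(w_{t-1})\big)$ and $w_{t+1}=w_t-\eta_tv_t$.
> 3. Set $\tilde w_s=w_{n+1}$.

The Exact Mode of [6] is the case $\eta_t=\eta$ and $\alpha_t=(n+1)/(n+1-t)$. Unit weights give ordinary shuffling SARAH, and zero weights give GD.

Our lower bounds cover larger classes. A **restarted linear method** is given by an index sequence $i_1,\dots,i_N\in[n]$ and real coefficients $c_{tl}$. Starting from $w=\tilde w_{s-1}$, an epoch computes
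$$x_t=w-\sum_{l<t}c_{tl}\nabla f_{i_l}(x_l)\quad(1\le t\le N+1),\qquad \tilde w_s=x_{N+1}.\tag{2}$$
The indices and coefficients may depend on $n,L,\mu,\varepsilon,\pi$ and the dimension. They may not depend on $s$ or on the functions.

A *pass* lists indices in the order $\pi$ or in its reverse. It may skip an index or repeat it consecutively any number of times. The method is a **$p$-pass method** if its index sequence is a concatenation of $p$ passes.

An **anchored one-pass method** is the special case
$$x_t=w-a_t\nabla P(w)-\sum_{l<t}c_{tl}\big(\nabla f_{i_l}(x_l)-\nabla f_{i_l}(w)\big),\qquad \tilde w_s=x_{N+1},\tag{3}$$
where $(i_l)$ is a single forward pass. Algorithm 1 has this form, with each index listed twice. So does shuffling SVRG with any inner step sizes, inner momentum or averaging.

**Lemma 2.1.** *Let $f_i(w)=\frac12w^\top H_iw-b_i^\top w$. Then (2) takes the form*
$$\tilde w_s=\tilde w_{s-1}-\frac1n\sum_{i=1}^nQ_i\nabla f_i(\tilde w_{s-1}).$$
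*Each $Q_i$ is a fixed real linear combination of products $H_{i_{l_m}}\cdots H_{i_{l_1}}$ with $m\ge0$ and $l_1<\dots<l_m$. For (3), all the $Q_i$ are equal and are a fixed combination of products $H_{\pi^n}^{m_n}\cdots H_{\pi^1}^{m_1}$.*

All lemmas are proved in the Appendix. We write $Q=Q_1$. For Algorithm 1,
$$Q=\sum_{t=0}^n\eta_t(I-\beta_tH_{\pi^t})\cdots(I-\beta_1H_{\pi^1}),\qquad\beta_t=\alpha_t\eta_{t-1}.\tag{4}$$

## 3 Theoretical Analysis

**Assumption 3.1 (Convex quadratic components).** *Each $f_i(w)=\frac12w^\top H_iw-b_i^\top w$ has a symmetric Hessian with $0\preceq H_i\preceq LI$, and $\bar H:=\frac1n\sum_iH_i\succeq\mu I$.*

This assumption is in force throughout. Our hard instances also satisfy $H_i\succeq\mu I$ for every $i$.

For $\delta\in(0,1)$, call a tuple $(H_1,\dots,H_n)$ **$\delta$-hard** for a method if there are $b_1,\dots,b_n$ and $\tilde w_0\ne w_*$ with
$$P(\tilde w_s)-P_*\ge(1-\delta)^{2s}\big(P(\tilde w_0)-P_*\big)\qquad\text{for all }s\ge0.\tag{5}$$
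By scaling $(b_i)$ and $\tilde w_0$, the initial gap can be given any value $\Delta>0$.

**Lemma 3.2.** *If a tuple is not $\delta$-hard for a restarted linear method, then $Q_1=\dots=Q_n$, and every eigenvalue $z$ of $Q\bar H$ satisfies $|1-z|<1-\delta$.*

Our non-commuting instances use three disjoint groups $G_1,G_2,G_3\subseteq[n]$ of equal size $k$, and three orthogonal projections $\Pi_1,\Pi_2,\Pi_3$ on $\mathbb R^2$. Set
$$H_i=\mu I+(L-\mu)\Pi_j\quad(i\in G_j),\qquad H_i=\mu I\quad(i\notin G_1\cup G_2\cup G_3).\tag{6}$$
With $\omega=k/n$ and $\lambda=\omega(L-\mu)$, we have $\bar H=\mu I+\lambda(\Pi_1+\Pi_2+\Pi_3)$.

### 3.1 Lower bound for one pass

**Lemma 3.3.** *Suppose that $G_1$ precedes $G_2$ and $G_2$ precedes $G_3$ in $\pi$, and that $\delta=20/(\omega\kappa)<1$. Consider nine tuples (6): the eight with all $\Pi_j\in\{0,I\}$, and the one with*
$$\Pi_1=\Pi_3=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad\Pi_2=\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix}.\tag{7}$$
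*For every anchored one-pass method, at least one of them is $\delta$-hard.*

**Theorem 3.4 (Fixed order, one pass).** *Let $n\ge3$ and $\kappa>100$. For every order and every anchored one-pass method, some tuple in dimension two is $(100/\kappa)$-hard. In particular, this holds for Algorithm 1 with arbitrary real weights and step sizes.*

*Proof.* Apply Lemma 3.3 to three consecutive blocks of $\pi$ of size $k=\lfloor n/3\rfloor\ge n/5$. ∎

**Corollary 3.5.** *Fix $n\ge3$, an order, an anchored one-pass method and an initial gap $\Delta$.*

*(a) If $\kappa\ge200$, there is a two-dimensional instance on which reaching $P(\tilde w_s)-P_*\le\varepsilon$ takes at least $\frac{n\kappa}{400}\ln\frac\Delta\varepsilon$ evaluations.*

*(b) If $L\Delta\ge400\varepsilon^2$, there is a two-dimensional instance with $L$-smooth convex quadratic components on which reaching $\|\nabla P(\tilde w_s)\|\le\varepsilon$ takes at least $nL\Delta/(800\varepsilon^2)$ evaluations.*

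*Proof.* An epoch costs at least $n$ evaluations, and $(1-100/\kappa)^{2s}\ge e^{-400s/\kappa}$ for $\kappa\ge200$. This gives (a).

For (b), take $\mu=2\varepsilon^2/\Delta$. Then
$$\|\nabla P(\tilde w_s)\|^2\ge2\mu(P(\tilde w_s)-P_*)\ge4\varepsilon^2e^{-400s/\kappa},$$
which exceeds $\varepsilon^2$ whenever $s\le\kappa/400=L\Delta/(800\varepsilon^2)$. ∎

These bounds match GD and the two Exact Mode bounds of [6].

### 3.2 Lower bound for all restarted linear methods

Lemma 3.3 relies on the fact that, after one pass, $Q$ is determined by its values on commuting tuples. This fails with several passes, and a different argument is needed.

Call the groups **$r$-separated** if, after all other indices are deleted from $(i_l)$, each group occupies at most $r$ runs of consecutive entries.

**Lemma 3.6.** *Suppose that the groups are $r$-separated for a restarted linear method, where $r\ge1$ is an integer. If $\delta=1000r^2/(\omega\kappa)<1$, then some tuple (6) with rank-one projections is $\delta$-hard.*

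The proof rotates two of the projections. If the method were fast, $Q\bar H$ would have non-real eigenvalues on a whole circle of rotation parameters. A reflection symmetry forces $Q$ to be symmetric somewhere on that circle, and there the eigenvalues are real.

**Lemma 3.7.** *Let $p\ge1$ be an integer and $n\ge32p$. Every sequence of length at most $pn$ that contains each index of $[n]$ has three $2p$-separated groups with $\omega\ge\frac14(6p)^{-4p}$.*

**Theorem 3.8 (Restarted linear methods).** *Let $n\ge3$ and let $p\ge1$ be an integer.*

*(a) If $\kappa>5000p^2$, every $p$-pass method has a $(5000p^2/\kappa)$-hard tuple in dimension two. Conversely, some $p$-pass method multiplies $P-P_*$ by at most $(1-p^2/\kappa)^2$ per epoch on every instance.*

*(b) Let $C_p=10^5p^2(6p)^{4p}$ and $\kappa>C_p$. Every restarted linear method with $N\le pn$, whatever its index sequence, has a $(C_p/\kappa)$-hard tuple in dimension two.*

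*Proof.* (a) Three consecutive blocks of $\pi$ of size $\lfloor n/3\rfloor$ are $p$-separated, so Lemma 3.6 applies with $\omega\ge1/5$.

For the converse, take $p$ GD steps whose step sizes are the reciprocals of the Chebyshev nodes of $[\mu,L]$. Let $T_p$ be the Chebyshev polynomial. This classical method multiplies every eigencomponent of the error by a factor of modulus at most
$$T_p\Big(1+\frac2{\kappa-1}\Big)^{-1}\le\Big(1+\frac{2p^2}\kappa\Big)^{-1}\le1-\frac{p^2}\kappa.$$

(b) If an index $i$ never occurs, then $Q_i=0$, and Lemma 3.2 shows that every tuple is $\delta$-hard for every $\delta$. Suppose that all indices occur. If $n\ge32p$, combine Lemmas 3.6 and 3.7. If $n<32p$, apply Lemma 3.6 to three singletons, with $r=32p^2$ and $\omega>1/(32p)$. In both cases $1000r^2/\omega\le C_p$. ∎

A convergent method uses at least $n$ evaluations per epoch. For fixed $p$ and $\kappa\ge2C_p$, part (b) therefore gives total complexity $\Omega(n\kappa\log(1/\varepsilon))$.

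### 3.3 Optimal weighting for commuting Hessians

Let $n\ge4$ and $\kappa\ge3$, and put
$$R=\min\Big\{\frac n2,\sqrt{\kappa\ln\kappa}\Big\},\qquad\beta=\frac Rn.$$
Define positive step sizes through their partial sums, and then the weights, by
$$\eta_0+\dots+\eta_t=\frac{R}{3L\,(1+\beta(n-t))},\qquad\alpha_t=\frac{\beta}{L\eta_{t-1}}.\tag{8}$$
For $t\ge2$ these weights decrease with $t$, whereas those of [6] increase.

**Theorem 3.9 (Commuting Hessians).** *Let $n\ge4$ and $\kappa\ge3$.*

*(a) If the $H_i$ commute, then Algorithm 1 with (8) multiplies $P-P_*$ by at most $(1-\frac R{48\kappa})^2$ per epoch, for every order.*

*(b) If $\delta=24R/\kappa<1$, then for every order and all real weights and step sizes, Algorithm 1 has a $\delta$-hard tuple in dimension one.*

*Proof.* Scale so that $L=1$.

(a) In a common eigenbasis it suffices to treat scalars $h_t=H_{\pi^t}\in[0,1]$ with mean $\bar h\ge1/\kappa$. We show that $R/(48\kappa)\le Q\bar h\le1$. Let $S_t=\beta\sum_{l\le t}h_l$ and $S=S_n=R\bar h$. Since $\beta\le1/2$, the $t$-th product in (4) lies in $[e^{-2S_t},e^{-S_t}]$.

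By (8), the steps with $\beta(n-t)\ge S/2$ sum to at most $R/(3(1+S/2))$. Every other $t$ has $S_t\ge S-\beta(n-t)>S/2$. Therefore
$$Q\bar h\le\frac S3\Big(\frac1{1+S/2}+e^{-S/2}\Big)\le\frac{2+2/e}3<1.$$

Since $\eta_0\ge1/6$ and $\sum_t\eta_t=R/3$, we also have
$$Q\bar h\ge\max\Big\{\frac S{6R},\ \frac{Se^{-2S}}3\Big\},\qquad S\ge\frac R\kappa.\tag{9}$$
For $S\ge\frac14\ln R$, use the first term. On $[R/\kappa,\frac14\ln R]$, use the second, which is log-concave and so is smallest at an endpoint. As $R\le\kappa$, this gives
$$Q\bar h\ge\frac1{24}\min\Big\{\frac R\kappa,\frac{\ln R}R\Big\}.$$
The function $x^2/\ln x$ increases for $x\ge\sqrt e$, and $\sqrt e\le R\le\sqrt{\kappa\ln\kappa}$. Hence $R^2/\ln R\le2\kappa$, which proves (a).

(b) Suppose that no scalar tuple is $\delta$-hard. By Lemma 3.2,
$$\delta<Q(h)\,\bar h<2\qquad\text{for all }h\in[\mu,1]^n.\tag{10}$$
In particular, $q_0=Q(\mu,\dots,\mu)$ lies in $(\delta\kappa,2\kappa)$.

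The function $Q$ is positive and affine in $h_1$. Changing $h_1$ alone from $\mu$ to $(1+\mu)/2$ therefore gives $Q\ge q_0/2$ and $\bar h\ge1/(2n)$. Thus $q_0<8n$, which is a contradiction if $R=n/2$. So $\delta=24\sqrt{(\ln\kappa)/\kappa}$. Since $\delta<1$, we obtain $\kappa>576$, $q_0>576$ and $n>72$.

Let $m=\lfloor n/2\rfloor$. For $x\in[\mu,1]^m$, define
$$F(x)=Q(x,\mu,\dots,\mu)-Q(x,1,\dots,1).$$
By (4), $F(x)$ is a constant multiple of $\prod_{t\le m}(1-\beta_tx_t)$. By (10), $0<Q(x,1,\dots,1)<4$. Hence $F_0=F(\mu,\dots,\mu)$ satisfies $\delta\kappa/2\le F_0<\min\{2\kappa,8n\}$.

Put $\ell=\lceil\log_2F_0\rceil$ and $\xi=24\ell/F_0$. Then $\ell\le\min\{m,2\ln\kappa\}$ and
$$\mu\le\xi\le\frac{96\ln\kappa}{\delta\kappa}=\frac\delta6.$$

Partition $[m]$ into $\ell$ sets, each of size at least $n/(6\ell)$. Let $x^{(j)}$ equal $\xi$ on the $j$-th set and $\mu$ elsewhere. By (10), both terms of $F(x^{(j)})$ lie in $(0,12\ell/\xi)$, so $|F(x^{(j)})|\le F_0/2$. The product form of $F$ gives
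$$|F(\xi,\dots,\xi)|=F_0\prod_{j=1}^\ell\frac{|F(x^{(j)})|}{F_0}\le F_02^{-\ell}\le1.$$
At $h=(\xi,\dots,\xi,\mu,\dots,\mu)$ we then have $Q\le5$ and $\bar h\le\xi$. So $Q\bar h\le5\delta/6$, contradicting (10). ∎

For large $\kappa$, the optimal complexity is therefore of order $(n\kappa/R)\log(1/\varepsilon)$, and $n\kappa/R=\Theta(\kappa+n\sqrt{\kappa/\log\kappa})$. When $\kappa\ge n^2$, this equals the guarantee for independent sampling. In particular, no family of diagonal quadratics can prove Theorem 3.4.

### 3.4 Optimal complexity under Shuffle-Once

Under Shuffle-Once, the instance is chosen before the order. The dimension now determines how much can be gained.

**Lemma 3.10.** *There is an absolute constant $C$ with the following property. Let $\nu=CL\ln(2d)/n$ and $A=\bar H+\nu I$. Some anchored one-pass method, with at most $3n$ evaluations per epoch and coefficients depending only on $n,d,L$, satisfies*
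$$\|A^{1/2}QA^{1/2}-I\|\le1/4$$
*on each instance in $\mathbb R^d$, with probability at least $9/10$ over a uniformly random order.*

**Theorem 3.11 (Shuffle-Once).**

*(a) Let $k\le n/3$ be a positive integer, $d\ge18\cdot27^k$ and $\delta=20n/(k\kappa)<1$. There is one instance in $\mathbb R^d$ with the following property. Assign any anchored one-pass method to each order. For almost every $\tilde w_0$, there is $c>0$ such that $P(\tilde w_s)-P_*\ge c(1-\delta)^{2s}$ for all orders and all $s$.*

*(b) Some anchored one-pass method with at most $3n$ evaluations per epoch satisfies the following on each instance in $\mathbb R^d$. With probability at least $9/10$ over the order, for all $s$,*
$$P(\tilde w_s)-P_*\le\Big(1-\frac n{3(n+C\kappa\ln(2d))}\Big)^s\big(P(\tilde w_0)-P_*\big).$$

*Proof.* (a) There are at most $27^k$ ordered partitions of $[3k]$ into three groups of size $k$. Take the direct sum of the nine tuples of Lemma 3.3 over all these partitions. Pad it with $\mu I$ and set $b_i=0$.

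Every order visits the groups of some partition one after another. The method acts separately on each block, so Lemma 3.3 makes the tuple $\delta$-hard for every order. Since $\tilde w_s=(I-Q\bar H)^s\tilde w_0$, the matrix $I-Q\bar H$ has an eigenvalue of modulus at least $1-\delta$. A corresponding left eigenvector $y$ gives $|y^*\tilde w_s|\ge(1-\delta)^s|y^*\tilde w_0|$. There are finitely many orders, so almost every $\tilde w_0$ has $y^*\tilde w_0\ne0$ for all of them.

(b) Halve the final displacement of the method in Lemma 3.10. Let $g=\nabla P(w)$ and $u=A^{-1/2}g$. On the event of the lemma,
$$P\big(w-\tfrac12Qg\big)\le P(w)-\tfrac38\|u\|^2+\tfrac{25}{128}\|u\|^2\le P(w)-\tfrac16\|u\|^2.$$
Moreover, $\|u\|^2\ge\frac\mu{\mu+\nu}\,g^\top\bar H^{-1}g=\frac{2\mu}{\mu+\nu}(P(w)-P_*)$. The same $Q$ is used in every epoch, so the claim follows. ∎

Suppose that $n\ge3$ and $d\ge486$, and take $k=\min\{\lfloor n/3\rfloor,\lfloor\log_{27}(d/18)\rfloor\}$. If $k\kappa\ge40n$, the optimal complexity of anchored one-pass methods is
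$$\Theta\big(\kappa\min\{n,\log d\}\log(1/\varepsilon)\big)\qquad\text{as }\varepsilon\to0.$$
For $\log d>n$, the upper bound is attained by GD.

## 4 Examples

**Two components are not enough.** Let $n=2$, $\mu I\preceq H_i\preceq LI$ and $a=\sqrt{\mu L}$. The Peaceman–Rachford choice $Q=4a(H_2+aI)^{-1}(H_1+aI)^{-1}$ gives
$$(H_2+aI)(I-Q\bar H)(H_2+aI)^{-1}=(H_1+aI)^{-1}(H_1-aI)\,(H_2-aI)(H_2+aI)^{-1}.$$
The right side has norm at most $\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^2$. Replace $1/(x+a)$ by a sufficiently close polynomial on $[\mu,L]$. This yields an anchored one-pass method, with repeated queries, whose asymptotic rate per epoch is $1-\Omega(\kappa^{-1/2})$. So Theorem 3.4 fails for $n=2$.

**One rotation breaks the fast schedule.** Let $3\mid n$, and run schedule (8) on the tuple (7) with $k=n/3$. By Theorem 3.9(a), inequality (11) of the Appendix applies. By (9), the quantity $q_{000}$ in it is at least $R/(24L)$. Hence $\operatorname{tr}(Q\bar H)\ge R/288-1$, and $I-Q\bar H$ has spectral radius at least $R/576-3/2$. For large $R$, rotating the middle third of the Hessians by $45^\circ$ turns fast convergence into divergence.

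## 5 Conclusion and Future Work

Under the cyclic order, the Exact Mode complexity of Adjusted Shuffling SARAH is optimal among all restarted linear methods with $O(n)$ evaluations per epoch. Better rates are possible on convex quadratics when the Hessians commute, or when the order is random and the dimension is subexponential in $n$. We have matching bounds in both cases.

Our lower bounds do not cover Random Reshuffling, adaptive or aperiodic coefficients, or methods that carry gradient information between epochs, such as those of [5]. It remains open whether $C_p$ in Theorem 3.8(b) can be reduced to $O(p^2)$ by using higher-dimensional instances.

## A Appendix

**Proof of Lemma 2.1.** We have $\nabla f_{i_l}(x_l)=\nabla f_{i_l}(w)+H_{i_l}(x_l-w)$. Induction in (2) gives $x_t=w-\frac1n\sum_iQ_{t,i}\nabla f_i(w)$, where
$$Q_{t,i}=\sum_{l<t}c_{tl}\big(n\mathbf 1_{\{i_l=i\}}I-H_{i_l}Q_{l,i}\big).$$
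Take $Q_i=Q_{N+1,i}$. This matrix is uniquely determined, because $Q_i/n$ is the coefficient of $b_i$ in $\tilde w_s$.

For (3), induction gives $x_t=w-M_t\nabla P(w)$ with $M_t=a_tI-\sum_{l<t}c_{tl}H_{i_l}M_l$. So every $Q_i$ equals $M_{N+1}$, which has the stated form. ∎

**Proof of Lemma 3.2.** The epoch map is affine, with linear part $T=I-\frac1n\sum_iQ_iH_i$. Suppose that $Ty=\zeta y$ with $y\ne0$ and $|\zeta|\ge1-\delta$, and set all $b_i=0$.

If $\zeta$ is real, starting at a real eigenvector gives (5). Otherwise, the ellipse $\mathcal E=\{\operatorname{Re}(e^{\mathrm i\phi}y):\phi\in\mathbb R\}$ avoids the origin and satisfies $T\mathcal E=|\zeta|\mathcal E$. Starting at a minimizer of $P$ on $\mathcal E$ gives (5). Both cases contradict the hypothesis, so $T$ has spectral radius below $1-\delta$.

The epoch map thus has a unique fixed point for every choice of $(b_i)$. This point must be $w_*$, since otherwise starting there gives (5). For $i\ne j$ and any $u$, choose $b_i=u$, $b_j=-u$ and all other linear terms zero. Then $w_*=0$, so $(Q_i-Q_j)u=0$. Hence all the $Q_i$ agree and $T=I-Q\bar H$. ∎

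**Proof of Lemma 3.3.** Write $E_j(1)=\Pi_j$ and $E_j(0)=I-\Pi_j$. A product of $m$ Hessians from $G_j$ equals $\mu^mE_j(0)+L^mE_j(1)$. By Lemma 2.1,
$$Q=\sum_{e\in\{0,1\}^3}q_{e_1e_2e_3}\,E_3(e_3)E_2(e_2)E_1(e_1),$$
where the numbers $q_e$ do not depend on the projections.

Suppose that none of the nine tuples is $\delta$-hard. Taking $\Pi_j=e_jI$ gives $Q=q_eI$, so by Lemma 3.2,
$$\delta<q_e\big(\mu+\lambda(e_1+e_2+e_3)\big)<2.$$
In particular, all $q_e$ are positive, and $q_{100},q_{001}<2/\lambda$. For the tuple (7),
$$Q=\frac12\begin{pmatrix}q_{101}+q_{111}&q_{011}-q_{001}\\q_{110}-q_{100}&q_{000}+q_{010}\end{pmatrix},\qquad\bar H=\begin{pmatrix}\mu+\frac52\lambda&\frac12\lambda\\\frac12\lambda&\mu+\frac12\lambda\end{pmatrix}.$$
Dropping positive terms gives
$$\operatorname{tr}(Q\bar H)\ge\frac{2\mu+\lambda}4q_{000}-\frac\lambda4(q_{100}+q_{001})\ge\frac{\omega L}4q_{000}-1.\tag{11}$$
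By Lemma 3.2, this trace is below $4$. Hence $\mu q_{000}<20/(\omega\kappa)=\delta$, a contradiction. ∎

**Proof of Lemma 3.6.** No order appears in this proof, and $\pi$ denotes the number. Let
$$\Pi(\phi)=\frac12\begin{pmatrix}1+\cos\phi&\sin\phi\\\sin\phi&1-\cos\phi\end{pmatrix}.$$
For $\theta\in\mathbb R^2$, use (6) with projections $\Pi(\theta_1),\Pi(\theta_2),\Pi(0)$. Suppose that none of these tuples is $\delta$-hard. Define
$$u(\theta)=\operatorname{tr}(Q\bar H),\qquad g(\theta)=\lambda^2\det Q,\qquad D=2r.$$

*Step 1: degrees and symmetry.* Hessians outside the groups are scalar, and each run within $G_j$ contributes a factor that is affine in $\Pi_j$. By Lemma 2.1, the entries of $Q$ are trigonometric polynomials of degree at most $r$ in each variable. So $u$ and $g$ have degree at most $D$ in each variable.

Let $J=\operatorname{diag}(1,-1)$. Then $\Pi(-\phi)=J\Pi(\phi)J$, so $Q(-\theta)=JQ(\theta)J$ and $\bar H(-\theta)=J\bar H(\theta)J$. Thus $u$ and $g$ are even, and the off-diagonal entries of $Q$ are odd.

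The Cauchy–Binet formula gives $\det\bar H=\mu^2+3\mu\lambda+\lambda^2V(\theta)$, where
$$V(\theta)=\sin^2\frac{\theta_1}2+\sin^2\frac{\theta_2}2+\sin^2\frac{\theta_1-\theta_2}2.$$
With $K=\lambda^2/(\mu^2+3\mu\lambda)$, this yields
$$\det(Q\bar H)=g(\theta)\big(K^{-1}+V(\theta)\big).\tag{12}$$
Since $\omega\kappa>1000$, we have $K\ge\frac{\lambda}{3\mu}-\frac19\ge0.33\,\omega\kappa$. Therefore $K\delta\ge82.5D^2$.

*Step 2: global bounds.* Bernstein's inequality [15] states that $\|F'\|_\infty\le D\|F\|_\infty$ for a trigonometric polynomial of degree at most $D$. Let $F$ be real, with degree at most $D$ in each of two variables. Each of its second partial derivatives is then bounded by $D^2\|F\|_\infty$. At a critical point $\theta^*$, Taylor's theorem gives
$$|F(\theta)-F(\theta^*)|\le D^2\|F\|_\infty\|\theta-\theta^*\|^2.\tag{13}$$

Let $\Theta$ be the grid of points whose coordinates are both odd multiples of $\pi/(8D)$. Apply (13) at a maximizer of $|F|$ and a nearest grid point. Since $\pi^2/32<1/3$, we get $\|F\|_\infty\le\frac32\max_\Theta|F|$.

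On $\Theta$, Lemma 3.2 gives $|u|<4$ and $|\det(Q\bar H)|<4$. Also $V\ge2\sin^2\frac\pi{16D}\ge\frac3{40D^2}$ there. Using (12), we obtain
$$\|u\|_\infty\le6,\qquad\|g\|_\infty\le80D^2.$$

*Step 3: a circle of non-real eigenvalues.* At $\theta=0$, the matrix $Q\bar H$ is diagonal. By Lemma 3.2, its entries satisfy $\delta<z_-\le z_+<2$. So
$$0<u(0)\le2z_+,\qquad g(0)=Kz_-z_+\ge82.5D^2z_+.$$
The origin is a critical point of the even functions $u$ and $g$. On the circle $\|\theta\|^2=z_+/(3D^2)\le1/6$, inequality (13) gives
$$|u(\theta)|\le4z_+,\qquad g(\theta)\ge\Big(82.5-\frac{80}3\Big)D^2z_+\ge55D^2z_+.$$
On the same circle, $V(\theta)\ge0.24\|\theta\|^2=0.08z_+/D^2$. By (12),
$$4\det(Q\bar H)\ge17.6z_+^2>16z_+^2\ge\big(\operatorname{tr}(Q\bar H)\big)^2.$$
So $Q\bar H$ has non-real eigenvalues at every point of the circle.

*Step 4: the contradiction.* The difference of the two off-diagonal entries of $Q$ is continuous and odd, so it vanishes somewhere on the circle. There $Q$ is symmetric, and $Q\bar H$ is similar to the symmetric matrix $\bar H^{1/2}Q\bar H^{1/2}$. Its eigenvalues are real, contradicting Step 3. ∎

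**Proof of Lemma 3.7.** Cut the sequence into at most $32p^2$ windows of length at most $\lceil n/(32p)\rceil<n/(16p)$. The *pattern* of an index is the nonempty set of windows in which it occurs.

More than $n/2$ indices occur at most $2p$ times. They have at most $M=(6p)^{4p}$ patterns, because $(32p^2+1)^{2p}\le M$. Call such a pattern *popular* if at least $n/(4M)$ indices have it. More than $n/4$ indices have popular patterns.

Any two popular patterns cover at most $4p$ windows, which contain fewer than $n/4$ entries. We can therefore choose three pairwise disjoint popular patterns, one after another. Take $\lceil n/(4M)\rceil$ indices with each of these patterns. Each group lies in at most $2p$ windows, and these windows contain no entry of the other two groups. ∎

**Proof of Lemma 3.10.** We use the matrix Chernoff bound for sampling without replacement [16, Theorem 2.2] in the following form. Let $X_1,\dots,X_n$ be $d\times d$ matrices with mean $I$ and $0\preceq X_i\preceq\Lambda I$. For $\tau\in(0,1)$, the mean of $m$ of them sampled without replacement differs from $I$ by more than $\tau$ in norm with probability at most $2d\,e^{-m\tau^2/(3\Lambda)}$.

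*Construction.* Set
$$\tau_1=\frac1{80h^2},\qquad\tau_2=\frac{\tau_1}{8h^3},\qquad B=\Big\lceil4h\ln\frac{16h^2}{\tau_1}\Big\rceil,\qquad\varrho=1-\frac1h,$$
where $h\ge2$ is an absolute constant large enough that $B\le h^2/2$. Let $\nu_j=h^{2j}\nu$ and $A_j=\bar H+\nu_jI$. Let $j_*\ge0$ be the first index with $\nu_{j_*}\ge L/\tau_1$.

We define linear solvers for $A_jx=g$ recursively. The solver at level $j_*$ returns $g/\nu_{j_*}$. At a level $j<j_*$, it starts from $x_0=x_{-1}=0$, takes $B$ preconditioned heavy-ball steps [17]
$$x_{t+1}=x_t+\varrho^2(x_t-x_{t-1})+S_t(g-\hat A_tx_t),$$
and returns $x_B$. Here $\hat A_t$ is the mean of $H_i+\nu_jI$ over the next
$$m_j=\lceil C_1(j+1)(L/\nu_j)\ln(2d)\rceil$$
unused positions of the order. The map $S_t$ is a level-$(j+1)$ solver that uses the positions after those. The absolute constant $C_1\ge2/\tau_1$ is fixed below.

An epoch applies the level-$0$ solver to $\nabla P(w)$ and subtracts the result from $w$. Since $H_ix=\nabla f_i(w+x)-\nabla f_i(w)$, this has the form (3). There are $B^{j+1}$ blocks of positions at level $j$, so the number of positions used is at most
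$$2C_1B\frac L\nu\ln(2d)\sum_{j\ge0}(j+1)2^{-j}=8C_1B\frac L\nu\ln(2d).$$
This equals $n$ when $C=8C_1B$. Each position costs two evaluations, and $\nabla P(w)$ costs $n$.

*Concentration.* For $j<j_*$, the matrices $A_j^{-1/2}(H_i+\nu_jI)A_j^{-1/2}$ have mean $I$ and norm at most $2L/(\tau_1\nu_j)$. So a block at level $j$ satisfies
$$\|A_j^{-1/2}\hat A_tA_j^{-1/2}-I\|\le\tau_2\tag{14}$$
except with probability at most $(2d)^{1-C_1\tau_1\tau_2^2(j+1)/6}$. For a large absolute $C_1$, these probabilities sum over all blocks to at most $1/10$. Assume from now on that (14) holds for every block.

*Accuracy.* We show by downward induction that every level-$j$ solver $S$ satisfies $\|A_j^{1/2}SA_j^{1/2}-I\|\le\tau_1$. At level $j_*$, the left side is $\|\bar H\|/\nu_{j_*}\le\tau_1$.

Let $j<j_*$ and $x^*=A_j^{-1}g$, and normalize so that $\|A_{j+1}^{1/2}x^*\|=1$. Put
$$\xi_t=A_{j+1}^{1/2}(x_t-x^*),\qquad M=A_{j+1}^{-1/2}A_jA_{j+1}^{-1/2}.$$
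Then $h^{-2}I\preceq M\preceq I$. By (14) and the induction hypothesis,
$$\xi_{t+1}=\big((1+\varrho^2)I-M\big)\xi_t-\varrho^2\xi_{t-1}+\zeta_t,$$
where
$$\|\zeta_t\|\le\tau_1\|\xi_t\|+2\tau_2(\|\xi_t\|+1)\le3\tau_1\|\xi_t\|+2\tau_2.$$

Let $U_t$ solve the unperturbed recursion with $U_{-1}=0$ and $U_0=I$. For each eigenvalue of $M$, both characteristic roots have modulus $\varrho$. Hence $\|U_t\|\le(t+1)\varrho^t\le2he^{-t/(2h)}$, and so
$$\sum_{t\ge0}\|U_t\|\le h^2,\qquad\sum_{l<t}\|U_{t-1-l}\|e^{-l/(4h)}\le13h^2e^{-t/(4h)}.$$
We also have $\xi_t=(U_t-\varrho^2U_{t-1})\xi_0+\sum_{l<t}U_{t-1-l}\zeta_l$ and $\|\xi_0\|=1$. We claim that
$$\|\xi_t\|\le8he^{-t/(4h)}+4h^2\tau_2.$$
If this holds at all earlier times, the preceding estimates give
$$\|\xi_t\|\le(4h+312\tau_1h^3)e^{-t/(4h)}+(12\tau_1h^2+2)h^2\tau_2.$$
The claim follows because $\tau_1h^2=1/80$.

By the choice of $B$ and $\tau_2$, we get $\|\xi_B\|\le\tau_1/h$. Since $A_j\preceq A_{j+1}\preceq h^2A_j$, this implies $\|A_j^{1/2}(x_B-x^*)\|\le\tau_1\|A_j^{1/2}x^*\|$, which completes the induction. The case $j=0$ proves the lemma. ∎
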